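\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}

\title[On the separation of circles in $k$-means clustering]{On the critical separation of circles\\ in $k$-means clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study $k$-means clustering of the uniform measure on $k$ unit circles in the plane. Bodmann and George found that two touching circles are not the optimal clusters for their own arc length measure. We ask how far apart the circles must be for this failure to be impossible, whatever their number and arrangement. The answer is a distance of exactly $9/\pi$ between the centers. The same constant is the threshold for exact recovery in the planar stochastic ball model with arbitrary rotation-invariant distributions. For fixed $k$, the threshold lies below $9/\pi$ by an amount of order $k^{-1/2}$. The transition is abrupt: slightly below $9/\pi$, every optimal partition of a large hexagonal array cuts most of the circles into three nearly equal parts.
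\end{abstract}
\maketitle

\section{Introduction}

The $k$-means method divides data into $k$ groups so that the mean-squared distance from a point to the centroid of its group is as small as possible. This is the objective behind Lloyd's algorithm \cite{Lloyd}, and it is the usual measure of distortion in vector quantization \cite{GL}. When the data come from a mixture whose components have disjoint supports, one hopes that the minimizer returns the components. Whether it does is a property of the objective, and better optimization cannot repair a negative answer.

Bodmann and George \cite{BG} examined this issue for two touching unit spheres in $\R^n$. They showed that the spheres are the optimal clusters for $n\ge3$, and that they are not for $n=1$ and $n=2$. On the line the remedy is known exactly: the two centers have to be more than $1+\sqrt3$ apart \cite{BG,IMPV}. In this paper we ask for the remedy in the plane, and we allow any number of circles. What is the least $\Delta$ such that $k$ unit circles whose centers are at least $\Delta$ apart are always the optimal $k$ clusters?

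Sufficient conditions come from work on convex relaxations in the stochastic ball model, where equally many points are drawn from a rotation-invariant distribution on each of $k$ unit balls in $\R^n$. A semidefinite relaxation of $k$-means recovers the balls if $\Delta>2\sqrt2(1+1/\sqrt n)$ \cite{ABCKVW}, or if $\Delta>2+k^2/n$ \cite{IMPV}. The condition of \cite{LLLSW} becomes $\Delta>2+\sqrt k$ for circles. A linear relaxation succeeds if $\Delta>4$ \cite{ABCKVW}, and this is the best earlier bound we know of that holds in the plane for all $k$. For $k=2$, De Rosa and Khajavirad \cite{DK} obtained $\Delta>1+\sqrt3$, see also \cite{DKW}, and they pointed out that the threshold for the $k$-means objective itself was open. For other objectives, Nellore and Ward \cite{NW} proved recovery by $k$-medoids from $\Delta=3.75$ under a tail assumption that excludes circles. Del Pia and Ma \cite{DM} proved recovery by the $k$-median linear program for $\Delta>3.29$, and gave a planar example with disjoint disks in which it fails.

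A short calculation shows what can go wrong with many circles. Surround a unit circle symmetrically by $j\ge 2$ points at distance $r$ from its center. The mean-squared distance from the circle to the nearest of these points is
\begin{equation}\label{eq:star}
1+r^2-\frac{2jr}{\pi}\sin\frac{\pi}{j}\,,
\end{equation}
whereas the center of the circle gives the value $1$. In a lattice of circles, the surrounding points can be shared, so that only one point per circle is needed. For a row of circles with spacing $\Delta$, we have $j=2$ and $r=\Delta/2$, and sharing lowers the error if $\Delta<8/\pi$. The square lattice has $j=4$ and $r=\Delta/\sqrt2$, and again gives $8/\pi$. For the hexagonal lattice, we use the centers of the triangles that point upward. Then $j=3$ and $r=\Delta/\sqrt3$, and sharing lowers the error if $\Delta<9/\pi=2.8647\ldots$

Our main result is that no arrangement is worse than the last one. At separation $9/\pi$, the circles are the unique optimal clusters for every $k$, with no regularity assumed of the circles or of the competing partitions. We also describe what happens just below this value. A failure at separation $9/\pi-\epsilon$ requires at least a constant times $\epsilon^{-2}$ circles that are cut into three nearly equal parts and have a nearly regular hexagon of neighbors.

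The proof starts from the Lagrangian bound used in \cite{ABCKVW,DM,NW}, with the equal multipliers of \cite{NW}. The main new step is a sharp inequality for planar packings, Theorem~\ref{thm:packing}, which has two different cases of equality, one for each of the competing partitions. Its proof uses a weighted form of Blichfeldt's argument \cite{Bl}. The classical optimality of the hexagonal lattice for quantizing a uniform density \cite{Newman} is not used. Here the lattice is the worst arrangement of the data.

The results are stated in Section~\ref{sec:results}, which also contains the elementary proof of failure below $9/\pi$. Section~\ref{sec:proofs} proves the packing inequality, deduces recovery from it, and then treats separations near the threshold.

\section{Optimal partitions for separated circles}\label{sec:results}

Let $\sigma$ be the normalized arc length measure on the unit circle in $\R^2$, and let $\sigma_p$ be its translate to $\mathbb S_p=\{x:\|x-p\|=1\}$. A set $P\subset\R^2$ is \emph{$\Delta$-separated} if any two of its points have distance at least $\Delta$. We always assume $\Delta\ge2$, and we write
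$$D=\frac9\pi\,.$$

\begin{definition}
Let $P$ be a $\Delta$-separated set of $k$ points, and let $\rho=\frac1k\sum_{p\in P}\sigma_p$. The \emph{mean-squared error} of a non-empty set $C\subset\R^2$ of at most $k$ points is
$$\E(C)=\int\dist(x,C)^2\,d\rho(x)\,.$$
We say that $P$ is \emph{recovered} if $C=P$ is the only minimizer of $\E$.
\end{definition}

Note that $\E(P)=1$. Minimizing $\E$ is equivalent to minimizing over partitions into at most $k$ sets: the centroids of an optimal partition minimize $\E$, and the partition agrees almost everywhere with their Voronoi partition. Thus, if $P$ is recovered, then the partition into circles is the only optimal one, up to null sets. If $\E(C)<1$ for some $C$, then it is not optimal.

\begin{theorem}\label{thm:main}
Every finite $D$-separated set in the plane is recovered.
\end{theorem}

The constant cannot be lowered. Let $v_1,v_2$ be vectors of length $\Delta$ at an angle of $\pi/3$, and consider the hexagonal array
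$$P_L(\Delta)=\{iv_1+jv_2: i,j\in\{0,1,\dots,L-1\}\}\,.$$

\begin{theorem}\label{thm:hex}
If $\Delta<D(1-1/L)^2$, then the partition into circles is not optimal for $P=P_L(\Delta)$.
\end{theorem}

\begin{proof}
Let $C=P+(v_1+v_2)/3$. Every $p\in P$ has a point of $C$ at distance $r=\Delta/\sqrt3$, so the error on $\mathbb S_p$ is at most $1+\Delta^2/3$. If $p=iv_1+jv_2$ with $i,j\ge1$, then $C$ contains the three points
$$p+\tfrac13(v_1+v_2)\,,\qquad p+\tfrac13(v_2-2v_1)\,,\qquad p+\tfrac13(v_1-2v_2)\,,$$
which surround $p$ symmetrically at distance $r$. By \eqref{eq:star}, the error on such a circle is at most $1+\Delta^2/3-\Delta D/3$. Hence
\begin{equation}\label{eq:hex}
\E(C)\le1+\frac\Delta3\Bigl(\Delta-D\,\frac{(L-1)^2}{L^2}\Bigr)\,,
\end{equation}
and this is less than $1$.
\end{proof}

Circles are the hardest case among rotation-invariant distributions, so these two theorems determine the threshold for the stochastic ball model in the plane.

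\begin{corollary}\label{cor:sample}
Let $P$ be a $D$-separated set of $k$ points. For each $p\in P$, let $\mu_p$ be a probability measure on the closed unit disk about $p$ that is invariant under rotations about $p$. Draw $N$ independent points from each $\mu_p$. Almost surely, for all large $N$, the partition by disks is the unique optimal $k$-means partition of the sample. This statement is false if $D$ is replaced by any smaller number.
\end{corollary}

Next, we describe how recovery breaks down.

\begin{definition}
Let $P$ be $\Delta$-separated and $\eta>0$. The circle $\mathbb S_p$ is \emph{$\eta$-trisected} by $C$ if the following two conditions hold:
\begin{enumerate}
\item The circle is covered by three Voronoi regions of $C$, each of which has $\sigma_p$-measure within $\eta$ of $1/3$.
\item There is a regular hexagon with center $p$ and circumradius $\Delta$ each of whose vertices is within $\eta$ of a point of $P$.
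\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:structure}
For every $\eta>0$ there are $\epsilon_0,c_0>0$ such that the following statements hold whenever $D-\epsilon_0<\Delta<D$.
\begin{enumerate}
\item[(i)] If $P$ is any $\Delta$-separated set of $k$ points, and $C\ne P$ has at most $k$ points and satisfies $\E(C)\le1$, then at least $c_0(D-\Delta)^{-2}$ circles are $\eta$-trisected by $C$.
\item[(ii)] If $P=P_L(\Delta)$ and $L$ is sufficiently large in terms of $\eta$ and $\Delta$, then every minimizer of $\E$ $\eta$-trisects at least $(1-\eta)L^2$ circles.
\end{enumerate}
\end{theorem}

By (ii), the proportion of misclassified mass in large hexagonal arrays jumps from $0$ to about $2/3$ as $\Delta$ drops below $D$. Part (i) gives the dependence of the threshold on $k$. Let $\Delta_k$ be the infimum of all $\Delta\ge2$ for which every $\Delta$-separated set of $k$ points is recovered.

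\begin{corollary}
There is $c_1>0$ such that for all $k\ge1$,
$$\frac9\pi-\frac{12}{\sqrt k}\le\Delta_k\le\frac9\pi-\frac{c_1}{\sqrt k}\,.$$
\end{corollary}

\begin{proof}
Let $L=\lfloor\sqrt k\rfloor\ge\sqrt k/2$. In the example of Theorem~\ref{thm:hex}, add the same $k-L^2$ distant points to $P$ and to $C$. The error stays below $1$, so $\Delta_k\ge D(1-1/L)^2\ge D-4D/\sqrt k$.

For the upper bound, apply Theorem~\ref{thm:structure} with $\eta=0.01$, and take $0<c_1<\min\{\epsilon_0,\sqrt{c_0},D-2\}$. If a set of $k$ points with separation $D-c_1/\sqrt k$ were not recovered, then (i) would give at least $c_0k/c_1^2>k$ circles.
\end{proof}

It remains to prove Theorem~\ref{thm:main}, Corollary~\ref{cor:sample} and Theorem~\ref{thm:structure}.

\section{Proofs of the main results on separated circles}\label{sec:proofs}

Besides $D=2.86478\ldots$, we use the constants
$$r_0=\frac D{\sqrt3}=1.65398\ldots,\qquad\lambda=r_0^2-r_0=1.08168\ldots,\qquad R=\sqrt{1+\lambda}=1.44280\ldots$$
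The radius $R$ is chosen so that a disk of radius $R$, centered at distance $r_0$ from $p$, covers exactly one third of $\mathbb S_p$. With $y_+=\max\{y,0\}$, we define for $r\ge0$
$$g(r)=\int\bigl(R^2-\|\theta-re_1\|^2\bigr)_+\,d\sigma(\theta)=\int(\lambda-r^2+2r\theta_1)_+\,d\sigma(\theta)\,.$$
This function is continuous, positive for $r<1+R$, and zero for $r\ge1+R$. For $r\le R-1$ it equals $\lambda-r^2$.

\subsection{An inequality for packings in the plane}

We first bound $g$ by a quadratic polynomial in $r^2$ that touches it at $r_0$.

\begin{lemma}\label{lem:majorant}
We have $g(r_0)=\lambda/3$. Moreover, with $\beta=\lambda/3-r_0^2/8=0.0186\ldots$,
$$g(r)\le Q(r):=\beta+\frac{r_0^2}{18}\Bigl(\frac52-\frac{r^2}{r_0^2}\Bigr)^2\qquad\text{for }0.42\le r\le1+R\,.$$
\end{lemma}

\begin{proof}
Let $H(u)=\int(\theta_1-u)_+\,d\sigma(\theta)$. Then $H(u)=-u$ for $u\le-1$, and $H(1)=0$. On $(-1,1)$, we have
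$$H'(u)=-\frac{\arccos u}\pi\,,\qquad H''(u)=\frac1{\pi\sqrt{1-u^2}}\,.$$
Also, $H(\frac12)=\frac{\sqrt3}{2\pi}-\frac16=\frac{r_0-1}6$ and $H'(\frac12)=-\frac13$. Define a continuous function $\kappa$ on $(-\infty,1]$ by
\begin{equation}\label{eq:kappa}
H(u)=\frac{r_0-1}6-\frac13\Bigl(u-\frac12\Bigr)+\kappa(u)\Bigl(u-\frac12\Bigr)^2\,.
\end{equation}
On $[-1,1]$, Taylor's formula gives $\kappa(u)=\int_0^1(1-s)H''(\frac12+s(u-\frac12))\,ds$. Since $H''$ is convex, $\kappa$ is convex on this interval. We compute
$$\kappa(-1)=\frac{2(4-r_0)}{27}<0.174\,,\qquad\kappa(\tfrac12)=\frac1{\pi\sqrt3}<0.184\,,\qquad\kappa(1)=\frac{2(2-r_0)}3<0.231\,.$$
For $u\le-1$, put $y=\frac12-u$. Maximizing a quadratic in $1/y$ gives
$$\kappa(u)=\frac2{3y}-\frac{r_0+2}{6y^2}\le\frac2{3(r_0+2)}<0.184\,.$$
Therefore $\kappa<0.184$ on $(-\infty,\frac12]$ and $\kappa<0.231$ on $[\frac12,1]$.

For $0<r\le1+R$, we have $g(r)=2rH(u)$ with $u=(r^2-\lambda)/(2r)\le1$, and
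$$u-\frac12=\frac{(r-r_0)(r+r_0-1)}{2r}\,.$$
In particular, $u\le\frac12$ exactly when $r\le r_0$. Inserting this in \eqref{eq:kappa}, and expanding $Q$, we obtain
\begin{align*}
g(r)&=\frac{\lambda+rr_0-r^2}3+\kappa(u)\,\frac{(r-r_0)^2(r+r_0-1)^2}{2r}\,,\\
Q(r)&=\frac\lambda3-\frac{r^2-r_0^2}6+\frac{(r^2-r_0^2)^2}{18r_0^2}\,.
\end{align*}
Thus $g(r_0)=\lambda/3$, and
$$Q(r)-g(r)=\frac{(r-r_0)^2}{2r}\Bigl[\frac{4r}9+\frac{2r^2}{9r_0}+\frac{r^3}{9r_0^2}-\kappa(u)(r+r_0-1)^2\Bigr]\,.$$
The bracket is at least $0.444r+0.134r^2+0.04r^3-\kappa(u)(r+0.654)^2$. By the bounds on $\kappa$, it is at least
\begin{align*}
h_1(r)&=0.04r^3-0.05r^2+0.203r-0.079&&\text{if }r\le r_0\,,\\
h_2(r)&=0.04r^3-0.097r^2+0.141r-0.099&&\text{if }r\ge r_0\,.
\end{align*}
Both cubics are increasing, because their derivatives have negative discriminants. Finally, $h_1(0.42)=0.00040352>0$ and $h_2(1.6)=0.04212>0$.
\end{proof}

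Two elementary facts about the plane are needed. The first is the four-point case of the penny-packing problem, see \cite{Chow}. We include its short proof.

\begin{lemma}\label{lem:plane}
Let $p_1,\dots,p_N\in\R^2$ be $D$-separated.
\begin{enumerate}
\item[(i)] If $N=4$, then $\sum_{i<j}\|p_i-p_j\|^2\ge8D^2$.
\item[(ii)] If $\|p_i\|\le\sqrt6$ for all $i$, then $N\le5$. If in addition $N=5$, then $\|p_i\|>2$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If two sides of a triangle have length at least $D$ and enclose the angle $\gamma$, then the square of the third side is at least $2D^2(1-\cos\gamma)$. Four points always determine two angles $\gamma,\gamma'\in[0,\pi]$ with $\gamma+\gamma'\ge\pi$ that are opposite to different segments. In a convex quadrilateral, take a suitable pair of adjacent angles. Otherwise, one point lies in the convex hull of the others, the three angles at this point add up to $2\pi$, and any two of them will do. As $\cos\gamma+\cos\gamma'\le0$, the two opposite segments contribute at least $4D^2$ to the sum. So do the remaining four segments.

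(ii) Suppose two of the points have norms $r,r'$ and subtend the angle $\gamma$ at the origin. Their squared distance $r^2+r'^2-2rr'\cos\gamma$ is convex in each of $r,r'\in[0,\sqrt6]$, so it is at most $\max\{6,12(1-\cos\gamma)\}$. Since $D^2>8.2$, we get $\cos\gamma<0.32$, and so $\gamma>71^\circ$. This gives $N\le5$. If $N=5$, then the angle between consecutive points is less than $360^\circ-4\cdot71^\circ=76^\circ$, and its cosine exceeds $0.24$. If one point had norm at most $2$, its squared distance to the next one would, by convexity again, be at most $\max\{6,\,10-0.96\sqrt6\}<8.2$. This is impossible.
\end{proof}

\begin{theorem}\label{thm:packing}
If $P\subset\R^2$ is $D$-separated, then for every $c\in\R^2$,
$$\sum_{p\in P}g(\|c-p\|)\le\lambda\,.$$
Equality holds if and only if $c\in P$ or $c$ is the center of an equilateral triangle of side $D$ with vertices in $P$. In the latter case, all other points of $P$ have distance at least $2r_0$ from $c$.
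\end{theorem}

\begin{proof}
We may take $c=0$. Let $p_1,\dots,p_N$ be the points of $P$ with $r_i=\|p_i\|<1+R$. Since $1+R<\sqrt6$, Lemma~\ref{lem:plane} gives $N\le5$. If some $r_i\le0.42$, then $N=1$, because $D-0.42>1+R$. As $0.42<R-1$, the sum is then $\lambda-r_i^2$, which equals $\lambda$ only if $0\in P$.

Now suppose that $N\ge1$ and all $r_i>0.42$. Put
$$w_i=\frac52-\frac{r_i^2}{r_0^2}>0\,,\qquad W=\sum_iw_i\,,\qquad V=\sum_iw_i^2\,.$$
By Lemma~\ref{lem:majorant},
\begin{equation}\label{eq:sumQ}
\sum_ig(r_i)\le N\beta+\frac{r_0^2}{18}V=\lambda+(N-3)\beta+\frac{r_0^2}{18}\Bigl(V-\frac{27}4\Bigr)\,.
\end{equation}
To bound $V$, we use the identity
\begin{equation}\label{eq:identity}
\sum_{i<j}w_iw_j\|p_i-p_j\|^2=W\sum_iw_ir_i^2-\Bigl\|\sum_iw_ip_i\Bigr\|^2\,,
\end{equation}
which holds for any weights. Since $\|p_i-p_j\|^2\ge3r_0^2$, it gives $\frac32(W^2-V)\le W(\frac52W-V)$, that is,
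$$V\bigl(W-\tfrac32\bigr)\le W^2\,.$$
If $W\le\frac52$, then $V\le W^2\le6.25$. For $W\ge\frac52$, the function $W^2/(W-\frac32)$ is convex, and its values at $\frac52$, $4$ and $\frac92$ are $6.25$, $6.4$ and $\frac{27}4$. Consequently,
\begin{equation}\label{eq:WV}
W\le4\ \Longrightarrow\ V\le6.4\,,\qquad\qquad W\le\tfrac92\ \Longrightarrow\ V\le\tfrac{27}4\,,
\end{equation}
and in the second implication $V=\frac{27}4$ requires $W=\frac92$. The identity \eqref{eq:identity} with unit weights shows that
\begin{equation}\label{eq:W}
W=\frac{5N}2-\frac1{Nr_0^2}\Bigl(\sum_{i<j}\|p_i-p_j\|^2+\Bigl\|\sum_ip_i\Bigr\|^2\Bigr)\,.
\end{equation}

\emph{Case I: $N\ne3$.} For $N=1$ and $N=2$, \eqref{eq:W} gives $W\le\frac52$ and $W\le\frac72$, respectively. For $N=4$, it gives $W\le4$ by Lemma~\ref{lem:plane}(i). For $N=5$, Lemma~\ref{lem:plane}(ii) gives $w_i<1.04$ for all $i$. In all these cases $V\le6.4$. Since $0<\beta<0.019$ and $r_0^2/18>0.15$, the right-hand side of \eqref{eq:sumQ} is at most $\lambda+0.038-0.15\cdot0.35<\lambda$.

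\emph{Case II: $N=3$.} By \eqref{eq:W}, we have $W\le\frac92$, with equality only for an equilateral triangle of side $D$ centered at the origin. By \eqref{eq:sumQ} and \eqref{eq:WV}, the sum is at most $\lambda$, and equality requires such a triangle.

Conversely, the vertices of such a triangle contribute $3g(r_0)=\lambda$. Any other point of $P$, of norm $r$, makes an angle of at most $\pi/3$ with one of them. Hence $3r_0^2\le r^2+r_0^2-rr_0$, which means $r\ge2r_0$.
\end{proof}

\subsection{Recovery at the critical separation}

From now on, $P$ is a $D$-separated set of $k$ points and $C$ is a non-empty set of at most $k$ points. It is useful to let the radius $t$ of the circles vary. We set
\begin{equation}\label{eq:f}
f_p(t)=\int\dist(p+t\theta,C)^2\,d\sigma(\theta)-t^2=\int\min_{c\in C}\bigl(\|c-p\|^2-2t\langle\theta,c-p\rangle\bigr)\,d\sigma(\theta)
\end{equation}
and $F(t)=\sum_{p\in P}f_p(t)$. In particular, $F(1)=k(\E(C)-1)$. To each $c\in C$ and each $p\in P$ we assign a \emph{defect},
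$$a(c)=\lambda-\sum_{p\in P}g(\|c-p\|)\,,\qquad b(p)=f_p(1)-\lambda+\sum_{c\in C}g(\|c-p\|)\,.$$

\begin{lemma}\label{lem:defects}
All defects are non-negative, and
$$F(1)=\lambda(k-|C|)+\sum_{c\in C}a(c)+\sum_{p\in P}b(p)\,.$$
\end{lemma}

\begin{proof}
The identity follows by adding the definitions, and $a(c)\ge0$ is Theorem~\ref{thm:packing}. Let $d_1(x)\le d_2(x)\le\cdots$ be the distances from $x$ to the points of $C$. Since $R^2=1+\lambda$,
\begin{equation}\label{eq:b}
b(p)=\int\Bigl[d_1^2-R^2+\sum_{j\ge1}(R^2-d_j^2)_+\Bigr]d\sigma_p=\int\Bigl[(d_1^2-R^2)_++\sum_{j\ge2}(R^2-d_j^2)_+\Bigr]d\sigma_p\,,
\end{equation}
which is non-negative.
\end{proof}

The last integrand in \eqref{eq:b} is continuous. Thus $b(p)=0$ holds exactly when the disks of radius $R$ about the points of $C$ \emph{tile} $\mathbb S_p$, meaning that the closed disks cover the circle and no point of the circle lies in two of the open disks.

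\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:defects}, $\E(C)\ge1=\E(P)$. Suppose that $\E(C)=1$ and $C\ne P$. Then $|C|=k$ and all defects vanish. Choose $c\in C\setminus P$ with the largest first coordinate. By Theorem~\ref{thm:packing}, $c$ is the center of an equilateral triangle of side $D$ in $P$. One of its vertices, say $p$, has a larger first coordinate than $c$.

The disks of radius $R$ tile $\mathbb S_p$, and the disk about $c$ covers a third of it. A disk about $p$ would cover all of it, so $p\notin C$. By Theorem~\ref{thm:packing}, every point of $C$ within distance $1+R$ of $p$ is therefore at distance exactly $r_0$ from $p$. Such a point is not in $P$, and its disk covers a third of $\mathbb S_p$. Hence there are exactly three such points, and their mean is $p$. One of them has a larger first coordinate than $c$, which is a contradiction.
\end{proof}

The passage to samples follows the usual consistency argument, as in \cite{Pollard}.

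\begin{proof}[Proof of Corollary~\ref{cor:sample}]
By \eqref{eq:f}, each $f_p$ is concave and even on $\R$, so $f_p(t)\ge f_p(1)$ for $0\le t\le1$. Each $\mu_p$ is a mixture of uniform measures on circles about $p$ of radius at most $1$. Let $\E_\mu$ be the mean-squared error for $\frac1k\sum_p\mu_p$. Theorem~\ref{thm:main} then gives
$$\E_\mu(C)-\E_\mu(P)\ge F(1)/k>0\qquad\text{for }C\ne P\,.$$
All centroids lie in the convex hull $K$ of the disks. As functions on $K^k$, the empirical errors have a common Lipschitz constant. By the strong law of large numbers, they almost surely converge uniformly to $\E_\mu$. So for large $N$, every optimal partition of the sample has one centroid within $0.4$ of each $p\in P$. It assigns every point to a nearest centroid, and $1.4<D-1.4$, so it is the partition by disks.

For $\Delta<D$, take $P$ and $C$ from Theorem~\ref{thm:hex} with $L$ large, and let $\mu_p=\sigma_p$. The empirical error of the partition into circles tends almost surely to $1$, while that of $C$ tends to $\E(C)<1$.
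\end{proof}

\subsection{Optimal partitions near the critical separation}

We keep the notation above, and write $C_p=\{c\in C:\|c-p\|\le\frac52\}$ and $e(\varphi)=(\cos\varphi,\sin\varphi)$. Fix $0<\tau\le0.01$. We single out two local patterns.
\begin{itemize}
\item A point $p\in P$ has \emph{type 1} if $C_p$ consists of one point, which is within $\tau$ of $p$.
\item A point $p\in P$ has \emph{type 3} if there is an angle $\varphi$ with the following properties. The set $C_p$ consists of three points, one within $\tau$ of each $p+r_0e(\varphi+2\pi j/3)$. The set $P$ contains six points, one within $\tau$ of each $p+De(\varphi+\pi/6+\pi j/3)$. We call these six points the \emph{neighbors} of $p$.
\end{itemize}
Let $m_3$ be the number of points of type 3, and let $m_*$ be the number of points of neither type.

\begin{lemma}\label{lem:types}
There is $\delta\in(0,1]$, depending only on $\tau$, such that $F(1)\ge\delta m_*/7$.
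\end{lemma}

\begin{proof}
We claim that for a suitable $\delta$, every $p$ with $b(p)<\delta$ and with $a(c)<\delta$ for all $c\in C_p$ has type 1 or type 3. Otherwise, there is a sequence of counterexamples $(P,C)$ with $p=0$ and $\delta\to0$. After passing to a subsequence, the sets $\{q\in P:\|q\|\le5\}$ converge to a $D$-separated set $P'$ containing $0$.

Let $c$ be an accumulation point of points chosen from the sets $C_0$. Since $\frac52+1+R<5$, continuity gives $\sum_{q\in P'}g(\|c-q\|)=\lambda$. As $\|c\|\le\frac52<D<2r_0$, Theorem~\ref{thm:packing} leaves two possibilities. Either $c=0$, or $c$ is the center of an equilateral triangle of side $D$ in $P'$ with $0$ as a vertex. In particular, the sets $C_0$ eventually lie in the disk of radius $2$. The function $g$ has a positive minimum on $[0,2]$, and $b(0)\ge\sum_{c\in C_0}g(\|c\|)-R^2$, so the size of $C_0$ stays bounded.

Passing to a further subsequence, we may assume that the points of $C_0$ converge to a list $c_1,\dots,c_l$, possibly with repetitions. All points of $C\setminus C_0$ have distance more than $\frac32>R$ from $\mathbb S_0$. Since $b(0)\to0$, formula \eqref{eq:b} shows that the disks of radius $R$ about $c_1,\dots,c_l$ tile $\mathbb S_0$. Each of them covers the whole circle or one third of it. So either $l=1$ and $c_1=0$, or $l=3$ and the $c_i$ surround $0$ symmetrically at distance $r_0$. In the latter case, the non-zero vertices of the three triangles form the hexagon required for type 3. Thus $0$ eventually has type 1 or type 3, and the claim is proved.

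By comparing areas, each $c$ belongs to $C_p$ for at most $(1+5/D)^2<8$ points $p$. Therefore
$$m_*\le|\{p:b(p)\ge\delta\}|+7\,|\{c:a(c)\ge\delta\}|\le7F(1)/\delta\,,$$
where the last step uses Lemma~\ref{lem:defects}.
\end{proof}

A region of type 3 must be enclosed by points of neither type. This produces a boundary cost, of the kind familiar from planar crystallization problems \cite{HR}.

\begin{lemma}\label{lem:iso}
We have $m_3\le4m_*^2$.
\end{lemma}

\begin{proof}
Let $U$ be the union of the closed disks of radius $2$ about all points of $P$ that are not of type 1. The unit disks about these points are disjoint, so $U$ has area at least $\pi m_3$.

Let $p$ have type 3. Each neighbor of $p$ has a point of $C$ at a distance within $2\tau$ of $r_0$, so no neighbor has type 1. Every point at distance $2$ from $p$ is within
$$\bigl(4+D^2-2\sqrt3\,D\bigr)^{1/2}+\tau<1.6$$
of a neighbor, and hence lies in the interior of $U$. It follows that the boundary of $U$ is contained in $m_*$ circles of radius $2$. The isoperimetric inequality gives $4\pi\cdot\pi m_3\le(4\pi m_*)^2$.
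\end{proof}

Next, we bound the gain from enlarging the circles.

\begin{lemma}\label{lem:enlarge}
Let $\delta$ be as in Lemma~\ref{lem:types}, and let $t=1+\epsilon$ with $0<\epsilon\le\delta/100$. If $p$ has type 1 or type 3, then all nearest points of $C$ to any point of the circle of radius $t$ about $p$ belong to $C_p$. Moreover,
\begin{equation}\label{eq:enlarge}
F(t)\ge\frac\delta{15}\,m_*-\epsilon\,(r_0^2+2\tau)\,m_3\,.
\end{equation}
\end{lemma}

\begin{proof}
Since $t\le1.01$, a point on that circle has distance at least $1.49$ from $C\setminus C_p$. Its distance from $C_p$ is at most $t+\tau$ for type 1, and at most $(t^2+r_0^2-tr_0)^{1/2}+\tau<1.46$ for type 3. This proves the first assertion.

For any $p\in P$, let $p+v(\theta)$ be a point of $C$ nearest to $p+t\theta$. Using this choice in the minimum that defines $f_p(1)$ gives
$$f_p(t)\ge f_p(1)-\epsilon I_p\,,\qquad I_p=2\int\langle\theta,v(\theta)\rangle\,d\sigma(\theta)\,.$$
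For type 1, $v$ is constant and $I_p=0$. For type 3,
$$I_p\le2r_0\int\max_j\bigl\langle\theta,e(\varphi+2\pi j/3)\bigr\rangle\,d\sigma(\theta)+2\tau=r_0^2+2\tau\,.$$
For the remaining points, we use $\|v(\theta)\|\le2t-1+d_1(p+\theta)$ and $2d_1\le1+d_1^2$. By \eqref{eq:b}, $\int d_1^2\,d\sigma_p\le R^2+b(p)$, so
$$I_p\le4t-1+R^2+b(p)\le6+b(p)\,.$$
Summing over $p$, and using $\sum_pb(p)\le F(1)$, we obtain
$$F(t)\ge(1-\epsilon)F(1)-6\epsilon m_*-\epsilon(r_0^2+2\tau)m_3\,.$$
Now \eqref{eq:enlarge} follows from Lemma~\ref{lem:types}, because $0.99/7-0.06>1/15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Given $\eta$, choose $\tau\le\min\{\eta,0.01\}$ so small that, for any point $p$ of type 3, each Voronoi region of the three points of $C_p$ contains a proportion within $\eta$ of $1/3$ of every circle about $p$ with radius in $[1,1.01]$. This is possible by continuity, since the proportions equal $1/3$ for a symmetric triple. Take $\delta$ from Lemma~\ref{lem:types}, and let $\epsilon_0=\delta/50$.

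For $D-\epsilon_0<\Delta<D$, dilate $P$ and $C$ by the factor $t=D/\Delta=1+\epsilon$. Then $\epsilon\le(D-\Delta)/2\le\delta/100$. After the dilation, the centers are $D$-separated and the circles have radius $t$. We apply the preceding lemmas to the dilated sets. In terms of the original error,
$$F(t)=kt^2\bigl(\E(C)-1\bigr)\,.$$
By Lemma~\ref{lem:enlarge} and the choice of $\tau$, every point of type 3 corresponds to an $\eta$-trisected circle.

(i) Here $F(t)\le0$. If $m_*=0$, then all points have type 1 by Lemma~\ref{lem:iso}. In that case $F(t)=\sum_p\dist(p,C)^2$, which forces $C=P$. So $m_*\ge1$. Since $r_0^2+2\tau<3$, inequality \eqref{eq:enlarge} and Lemma~\ref{lem:iso} give
$$\frac\delta{15}\,m_*\le3\epsilon m_3\le12\epsilon m_*^2\,.$$
Hence $m_*\ge\delta/(180\epsilon)$, and
$$m_3\ge\frac{\delta m_*}{45\epsilon}\ge\frac{\delta^2}{8100\,\epsilon^2}\ge\frac{\delta^2}{2025\,(D-\Delta)^2}\,.$$
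This proves (i) with $c_0=\delta^2/2025$.

(ii) A minimizer satisfies \eqref{eq:hex}, which after the dilation reads $F(t)\le r_0^2\bigl(L^2-t(L-1)^2\bigr)$. Together with \eqref{eq:enlarge}, this gives
$$\frac{m_3}{L^2}\ge\frac{r_0^2}{r_0^2+2\tau}\cdot\frac{t(1-1/L)^2-1}{t-1}\,.$$
The first factor exceeds $1-\tau\ge1-\eta$, and the second tends to $1$ as $L\to\infty$. Thus $m_3\ge(1-\eta)L^2$ for all sufficiently large $L$.
\end{proof}

\end{document}
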